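# Row-Wise Accuracy from Imaginary Noise: Gradient Descent for Matrix Sensing under Restricted Isometry Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the restricted isometry property (RIP), factored gradient descent estimates a low-rank matrix optimally in Frobenius norm. Row-wise guarantees have required more, such as a random design or row-wise curvature conditions. We ask what RIP alone provides. There are sensing operators with arbitrarily small RIP constant for which gradient descent places a constant fraction of its error on one row of a perfectly incoherent $n\times n$ matrix, missing the minimax rate by a factor $\sqrt{n/\log n}$. We then show that this obstruction can always be removed. If one draw of purely imaginary noise is added to the observations, the same update converges linearly to an estimator with the minimax row-wise error, for every RIP operator. The result allows sub-Gaussian noise and a constant signal-to-noise ratio. An unknown noise level is handled by adding imaginary noise until the real part of the training loss is zero.

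## 1 Introduction

Low-rank estimates are often used one row or one entry at a time, for instance to describe a single user or network node. A Frobenius error bound says little about such uses, because it allows the whole error to fall on the row of interest.

We study this issue in matrix sensing. One observes
$$y=\mathcal A(X^*)+\xi\in\mathbb R^m,\qquad \mathcal A(X)=(\langle A_k,X\rangle)_{k\le m},$$
where $X^*\in\mathbb R^{n\times q}$ has rank $r$ and the real matrices $A_k$ are fixed. Writing $X^t=U^t(V^t)^\top$, gradient descent on the squared loss is
$$U^{t+1}=U^t-\eta G^tV^t,\qquad V^{t+1}=V^t-\eta (G^t)^\top U^t,\qquad G^t=\mathcal A^\top\{\mathcal A(X^t)-y\}.\tag{1}$$

RIP gives optimal Frobenius rates [3] and local linear convergence of factored methods [11, 17]. The difficulty in going further is that RIP is invariant under rotations, so it does not limit how one row interacts with the others. Row-wise analyses usually obtain such a limit from independent entries, through leave-one-out arguments [6, 8, 12]. Under RIP, Carpentier and Kim [4] obtain the optimal operator-norm rate, but their entrywise control of the bias needs a Gaussian design. The expansion of the factors in [18] holds under RIP, with a remainder that includes the RIP constant times the noise-to-signal ratio.

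Recently, Cui and Xu [7] used a benign regularizer to reveal a local strong convexity behind (1). Their $\ell_2$ theory covers matrix sensing, while their $\ell_\infty$ theory needs additional row-wise conditions. In their Appendix B, they note that these conditions may fail in matrix sensing and suggest that they reflect a structural requirement. This leads to our question: *can RIP alone deliver row-wise accuracy, either for gradient descent or for some other estimator?* The answer has three parts.

1. **For the usual update, it cannot.** The limit of (1) has a bias that RIP allows to concentrate on one row. We bound its effect and show that the bound is attained in rank one. Some condition beyond RIP is therefore necessary for the $\ell_\infty$ theory of [7].

2. **After adding imaginary noise, it can.** Running (1) on $y+\mathrm i\sigma\omega$, where $\omega$ is standard Gaussian and $\sigma^2$ is the noise variance, attains the minimax row-wise rate for every RIP operator. Up to constants, the signal strength and initialization required are no stronger than in the $\ell_2$ theory of [7]. To our knowledge, this is the first optimal row-wise guarantee under RIP alone.

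3. **The noise distribution need not be known.** The guarantee holds for sub-Gaussian noise, and a scalar equation calibrates the amount of imaginary noise from the data.

Several ingredients come from earlier work. The second-order bias of nonlinear least squares is classical [2], and a bias of eigenspaces under heterogeneous noise is studied in [10]. Cancelling Gaussian error with imaginary noise is due to Stefanski [14] and underlies simulation-extrapolation [15]. High-dimensional bias reduction has been developed through the iterated bootstrap in Gaussian models with known covariance [9], and through sample splitting [5]. Our setting has one non-Gaussian observation per fixed design point and a noise-to-signal ratio that need not vanish.

Section 2 treats the usual update, Section 3 adds imaginary noise, and Section 4 concludes. All proofs are in the appendices.

**Notation.** The norms $\|\cdot\|_{\rm F}$, $\|\cdot\|$, $\|\cdot\|_{2\to\infty}$ and $\|\cdot\|_{\max}$ are the Frobenius norm, the operator or Euclidean norm, the largest row norm and the largest entry modulus. For complex arguments, norms are Hermitian, but the transpose and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ involve **no conjugation**. Real linear maps are extended complex-linearly, and $\mathcal A^\top z=\sum_kz_kA_k$. Let $X^*=P\Sigma Q^\top$ be a compact singular value decomposition, with $P_\perp=I-PP^\top$ and $Q_\perp=I-QQ^\top$. The tangent space at $X^*$ is $T=\{D\in\mathbb R^{n\times q}:P_\perp DQ_\perp=0\}$. Its orthogonal projection is $\Pi$, and $\Pi^\perp=I-\Pi$. We write $\lambda$ for the smallest diagonal entry of $\Sigma$, and set $\kappa=\|X^*\|/\lambda$ and $d=r(n+q)$.

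## 2 Optimization without Imaginary Noise

### 2.1 Setup and Benchmark

Positive constants $c,C,c_0,c_1,\dots$ depend only on the parameters $\delta$ and $K$ below, and $c_0$ is sufficiently small.

**Assumption 1.** For some $\delta<1$, every real $X$ of rank at most $2r$ satisfies
$$(1-\delta)\|X\|_{\rm F}^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|_{\rm F}^2 .$$
Also, $\log m\le d$.

**Assumption 2.** The $\xi_k$ are independent, with mean zero, variance $\sigma^2>0$ and sub-Gaussian norm at most $K\sigma$. The noise-to-signal ratio $\varepsilon:=\sigma\sqrt d/\lambda$ is at most $c_0$.

The next condition is used only for convergence of the iterates.

**Assumption 3.** For some orthogonal $O$, the initial point $Z^0=(U^0,V^0)$ and $Z^*=(P\Sigma^{1/2}O,\,Q\Sigma^{1/2}O)$ satisfy $\|Z^0-Z^*\|_{\rm F}\le c_0\sqrt\lambda/\kappa$. Moreover, $0<\eta\le c_0/(\kappa\lambda)$ and $\varepsilon\le c_0/\sqrt\kappa$.

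**Remark 1.** This is the model of Example 1 in [7], with $m^{-1/2}$ absorbed into $\mathcal A$ and $\xi$, and with the factors rescaled so that the two step sizes agree. Up to constants, the requirements on $Z^0$ and $\varepsilon$ follow from those imposed there. The initial point may depend on the data in any way and needs no row-wise accuracy.

Our benchmark is the rate
$$\Delta_\star=\Delta_\star(X^*):=\sigma\Big(\sqrt{r+\log n}+\sqrt q\,\|P\|_{2\to\infty}\Big).$$
For square incoherent matrices it is of order $\sigma\sqrt{r+\log n}$, whereas the Frobenius rate is $\sigma\sqrt{nr}$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold with Gaussian noise. Let $\mathcal X$ consist of the rank-$r$ matrices $X$ with $\|X-X^*\|_{\rm F}\le\sigma\sqrt d$ and $\Delta_\star(X)\le3\Delta_\star$. Every estimator $\widetilde X$ satisfies*
$$\sup_{X\in\mathcal X}\mathbb P_X\big(\|\widetilde X-X\|_{2\to\infty}\ge c\Delta_\star\big)\ge c .$$

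### 2.2 A Localized Bias

To first order, the least-squares error is a linear function of $\xi$ with a well-conditioned covariance on $T$. It cannot favor any one direction. The second-order term can, as the following construction shows.

**Example 1.** Let $r=1$, $n=q$, $u=n^{-1/2}(1,\dots,1)^\top$ and $X^*=\lambda uu^\top$. Fix $\delta\in(0,1/2]$, and put $\theta=\delta/20$ and $M=e_1u^\top\in T$. Define $S:T\to T$ by $S^{-1}D=D+\theta D^\top$. By [3, Theorem 2.3], there is an operator $\mathcal B$ with $O_\delta(n)$ measurements such that $\big|\|\mathcal BX\|-\|X\|_{\rm F}\big|\le\theta\|X\|_{\rm F}$ whenever $\operatorname{rank}X\le2$. Identify $T$ isometrically with $\mathbb R^{2n-1}$ and set
$$\mathcal A(X)=\Big(S\big[\Pi X+\theta\operatorname{tr}(\Pi^\perp X)\,M\big],\ \ \mathcal B(\Pi^\perp X)\Big).\tag{2}$$
The map $S$ slightly correlates the errors in the left and right factors, so their product has a large trace. The second term in the bracket transfers that trace to the first row.

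**Theorem 1 (Real Update).** *Let $\widehat X_0$ minimize $\|\mathcal A(X)-y\|$ over real matrices of rank at most $r$, and let $1\le x\le d$.*

***Upper bound.*** *Under Assumptions 1 and 2, with probability at least $1-Ce^{-x}$, the minimizer is unique and*
$$\|\widehat X_0-X^*\|_{2\to\infty}\le C\Big(\Delta_\star+\sigma\sqrt x+\frac{\sigma^2d}{\lambda}\Big).\tag{3}$$
*On the same event, Assumption 3 implies $\|X^t-\widehat X_0\|_{\rm F}\le\lambda(1-c\eta\lambda)^t$ for all $t$.*

***Lower bound.*** *For $n$ large enough in terms of $\delta$, the operator (2) satisfies Assumption 1. There are absolute constants $c,C$ such that, for Gaussian noise with $\varepsilon\le c\delta^2$,*
$$\sqrt n\,\|\widehat X_0-X^*\|_{\max}\ \ge\ \|\widehat X_0-X^*\|_{2\to\infty}\ \ge\ c\,\delta^2\,\frac{\sigma^2n}{\lambda}-3\sigma\sqrt x\tag{4}$$
*with probability at least $1-e^{-x}-Ce^{-c\delta^4n}$.*

For the matrix in Example 1 and fixed $\delta$, gradient descent therefore attains $\Delta_\star$ over all RIP operators exactly when $\lambda\gtrsim\sigma n/\sqrt{\log n}$. The Frobenius theory needs only $\lambda\gtrsim\sigma\sqrt n$.

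When $\varepsilon$ is a small constant, one row has error of order $\sigma\sqrt n$, which is the order of the entire Frobenius error. When $n^{-1/4}\ll\varepsilon\ll1$, the relative Frobenius error vanishes while the relative entrywise error, at least of order $\varepsilon^2\sqrt n$, diverges. The iterates then leave every $\ell_\infty$ neighborhood of fixed relative radius considered in [7], even if they start at the truth.

## 3 Optimization under Imaginary Noise

Draw $\omega\sim N(0,I_m)$ once, independently of the data. For $s\ge0$, define
$$\mathcal L_s(X)=\frac12\sum_{k=1}^m\big(\langle A_k,X\rangle-y_k-\mathrm is\omega_k\big)^2,\qquad X\in\mathbb C^{n\times q}.$$
The summands are squares rather than squared moduli, so $\mathcal L_s$ is holomorphic. We seek a stationary point on the rank-$r$ matrices by running (1) in complex arithmetic, with $y+\mathrm is\omega$ in place of $y$.

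### 3.1 A Warm-up under Gaussian Noise

Let $z=\xi+\mathrm is\omega$ be the total noise. Lemmas 1 and 2 give a norm ball $\mathcal K\subset\mathbb C^m$ of overwhelming probability on which the stationary point near $X^*$ is a function $\widehat X(z)$, with $\widehat X(0)=X^*$. This function has two useful properties.

(i) *It is Lipschitz with a dimension-free constant.* Under Gaussian noise, every fixed coordinate therefore fluctuates by $O(\sigma)$. Only the mean can produce the behavior in (4).

(ii) *It is holomorphic.* If $\xi$ is Gaussian and $s=\sigma$, both $\mathcal K$ and the law of $z$ are invariant under $z\mapsto e^{\mathrm i\phi}z$. The mean value property gives
$$\mathbb E\big[\widehat X(z)\mid z\in\mathcal K\big]=\mathbb E\Big[\frac1{2\pi}\int_0^{2\pi}\widehat X(e^{\mathrm i\phi}z)\,d\phi\ \Big|\ z\in\mathcal K\Big]=X^*.\tag{5}$$

Thus the bias vanishes to all orders, whatever the operator $\mathcal A$.

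### 3.2 Sub-Gaussian Noise

Two difficulties remain. First, (5) fails for non-Gaussian noise, where only $\mathbb Ez_k=\mathbb Ez_k^2=0$ is available. We show that the higher derivatives in the $k$th observation are controlled by its leverage, and that the leverages sum to $O(d)$. Two vanishing moments then suffice.

Second, the complex iteration has no real loss to decrease. We show instead that the norm of its gradient contracts, using the curvature identity behind the benign regularizer of [7].

Write $\mu=\|P\|_{2\to\infty}+\|Q\|_{2\to\infty}$ and $L=\log(nq)+x$.

**Theorem 2 (Imaginary Noise, Known Level).** *Suppose Assumptions 1 and 2 hold, take $s=\sigma$, and let $1\le x\le d$. With probability at least $1-Ce^{-x}$, the restriction of $\mathcal L_\sigma$ to complex rank-$r$ matrices has exactly one stationary point $\widehat X_\sigma$ within Frobenius distance $c_1\lambda$ of $X^*$, and the following hold.*

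***Row-wise and entrywise error.***
$$\|\widehat X_\sigma-X^*\|_{2\to\infty}\le C\big(\Delta_\star+\sigma\sqrt x\big),\qquad\|\widehat X_\sigma-X^*\|_{\max}\le C\sigma\mu\big(\sqrt L+\varepsilon L\big).\tag{6}$$

***Linear convergence.*** *Under Assumption 3, for all $t$,*
$$\|X^t-\widehat X_\sigma\|_{\rm F}\le\lambda(1-c\eta\lambda)^t.\tag{7}$$

The bounds pass to real parts. With $\eta\asymp1/(\kappa\lambda)$, the real estimator $\operatorname{Re}X^t$ matches Proposition 1 after $O(\kappa\log(\lambda/\sigma))$ iterations. The statistical bounds do not involve $\kappa$.

The added noise also has no first-order cost. By Lemma 4, for a fixed unit $M\in T$, the error $\langle M,\operatorname{Re}\widehat X_\sigma-X^*\rangle$ is within $O_{\mathbb P}(\sigma\varepsilon)$ of the error of least squares with $T$ known.

It remains to choose $s$ when $\sigma$ is unknown. The training loss at the stationary point is itself holomorphic in $z$ and vanishes at $z=0$. The argument for (5) suggests that it is centered at zero when $s=\sigma$. With $\widehat X_s$ denoting the stationary point for $\mathcal L_s$, define
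$$\operatorname{RSS}(s)=2\operatorname{Re}\mathcal L_s(\widehat X_s),\qquad s_0^2=\frac{\operatorname{RSS}(0)}{m-r(n+q-r)} .$$

**Theorem 3 (Imaginary Noise, Unknown Level).** *Suppose Assumptions 1 and 2 hold, $m\ge2d$, and $1\le x\le c_0d$. With probability at least $1-Ce^{-x}$, the function $\operatorname{RSS}$ is well defined and continuous on $[0,\frac32s_0]$, with opposite signs at the endpoints. Every zero $\hat s$ in this interval satisfies $|\hat s-\sigma|\le C\sigma\sqrt{x/m}$, and the conclusions of Theorem 2 hold for $s=\hat s$, with $\widehat X_{\hat s}$ in place of $\widehat X_\sigma$.*

The level can therefore be found by bisection, reusing the same data and the same $\omega$.

## 4 Conclusion

Under RIP alone, ordinary gradient descent can fail row-wise, as Cui and Xu suspected. The cause is a bias, and imaginary noise removes it without any further condition on the design. Our lower bound for the real update concerns rank one, and we do not claim that the dependence on $r$ in the last term of (3) is sharp. Unknown heteroscedastic noise and non-quadratic losses remain open.

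## A Proofs of Main Results

We first express the stationary point as a holomorphic function of the noise and state four lemmas, which are proved in Appendix B. The upper bounds then follow by applying Lemma 4 to low-dimensional projections of the error. By rescaling, **we take $\sigma=1$**, so that $\varepsilon=\sqrt d/\lambda$. The constant $c_0$ is chosen last.

### A.1 Preliminaries

For complex $W$ and $w$, define
$$|W|_r=\sup\{|\langle W,X\rangle|:\operatorname{rank}X\le r,\ \|X\|_{\rm F}\le1\},\qquad\|w\|_{\mathcal A}=|\mathcal A^\top w|_r .$$
The real and imaginary parts of a complex rank-$r$ matrix have rank at most $2r$. Splitting a singular value decomposition into blocks of rank $r$ therefore gives, whenever $\operatorname{rank}X\le jr$,
$$\|\mathcal AX\|\le\sqrt{2j}\,\|X\|_{\rm F},\qquad|\langle W,X\rangle|\le\sqrt j\,|W|_r\|X\|_{\rm F}.\tag{A.1}$$
In particular, $\|w\|_{\mathcal A}\le\sqrt2\|w\|$ and $|A_k|_r\le\sqrt2$. Both RIP inequalities hold on $T_{\mathbb C}=T+\mathrm iT$, so $H=\Pi\mathcal A^\top\mathcal A|_{T_{\mathbb C}}$ satisfies $\|H^{-1}\|\le C$.

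For $D\in T_{\mathbb C}$ with $\|D\|_{\rm F}<\lambda/2$, put
$$N(D)=P_\perp DQ\,(\Sigma+P^\top DQ)^{-1}P^\top DQ_\perp,\qquad E(D)=D+N(D).$$
By the Schur complement formula, $X^*+E(D)$ has rank $r$. Conversely, every $X$ of rank at most $r$ with $\|X-X^*\|_{\rm F}<\lambda/2$ has this form, with $D=\Pi(X-X^*)$. For unit directions $h,h'$, the product rule gives
$$\|N(D)\|_{\rm F}\le\frac{C\|D\|_{\rm F}^2}{\lambda},\qquad\|N'(D)h\|_{\rm F}\le\frac{C\|D\|_{\rm F}}\lambda,\qquad\|N''(D)[h,h']\|_{\rm F}\le\frac C\lambda.\tag{A.2}$$
All three matrices have rank at most $Cr$, so (A.1) applies to them.

In this chart, the loss with total noise $z$ is $\frac12\langle z,z\rangle+F_{\mathcal A^\top z}(D)$, where
$$F_W(D)=\tfrac12\langle\mathcal AE(D),\mathcal AE(D)\rangle-\langle W,E(D)\rangle.$$

**Lemma 1.** *There are $c_1<1/2$ and $c_2$ such that, with $R=c_2\lambda$ and $|W|_r<4R$, the function $F_W$ has exactly one critical point $D(W)$ with $\|D\|_{\rm F}\le c_1\lambda$. It is holomorphic in $W$, real for real $W$, and satisfies $\|D(W)\|_{\rm F}\le C|W|_r$. For every $B$,*
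$$\|D'(W)B\|_{\rm F}\le C\|E'(D(W))^\top B\|_{\rm F}\le C|B|_r,\qquad\|D'(W)B-H^{-1}\Pi B\|_{\rm F}\le\frac{C|W|_r|B|_r}{\lambda}.\tag{A.3}$$

With independent random signs $\varsigma_k$, define
$$[w]^2=\mathbb E_\varsigma\|(\varsigma_kw_k)_k\|_{\mathcal A}^2,\qquad\nu(w)=\max\{\|w\|_{\mathcal A},\,[w],\,\|w\|_\infty\}.$$
Then $\nu$ is a norm on $\mathbb C^m$, and $\nu(e_k)\le\sqrt2$.

**Lemma 2.** *We have $[(1,\dots,1)]^2\le Cd$. There is $\rho=C\sqrt d\ge\sqrt d$ such that $\mathbb P(\nu(w)>\rho/3)\le e^{-4d}$ for every complex $w$ with independent centered coordinates of sub-Gaussian norm at most $K+4$.*

Take $c_0$ small enough that $4\rho\le R$. Let
$$\mathcal K=\{w:\nu(w)\le\rho\},\qquad\mathcal E=\{\nu(\xi)\le\rho/3,\ \nu(\omega)\le\rho/3\}.$$
Then $\mathbb P(\mathcal E^c)\le2e^{-4d}$. On $\mathcal E$, the vector $z_s=\xi+\mathrm is\omega$ lies in $\mathcal K$ for all $s\in[0,2]$. We set $D_s=D(\mathcal A^\top z_s)$ and $\widehat X_s=X^*+E(D_s)$. Then $\|\widehat X_s-X^*\|_{\rm F}\le C\sqrt d$, and $\widehat X_s$ is the only stationary point within distance $c_1\lambda$ of $X^*$.

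For $s=0$ this agrees with the definition in Theorem 1. Indeed, a real $X$ of rank at most $r$ with $\mathcal L_0(X)\le\mathcal L_0(X^*)$ satisfies
$$(1-\delta)\|X-X^*\|_{\rm F}^2\le2\sqrt2\,\rho\,\|X-X^*\|_{\rm F}.$$
A global minimizer therefore exists, lies in the chart, and is the critical point of Lemma 1.

**Lemma 3.** *On $\mathcal E$ and under Assumption 3, for every $s\in[0,2]$, the iterates computed from $y+\mathrm is\omega$ satisfy $\|X^t-\widehat X_s\|_{\rm F}\le\lambda(1-c\eta\lambda)^t$.*

The last lemma replaces (5) for non-Gaussian noise. Write $\Phi(W)=F_W(D(W))$.

**Lemma 4.** *Let $M\in T$ with $\|M\|_{\rm F}\le1$, and let $f$ be either of*
$$f_M(z)=\big\langle M,\ D(\mathcal A^\top z)-H^{-1}\Pi\mathcal A^\top z\big\rangle,\qquad f_\Phi(z)=\Phi(\mathcal A^\top z)/\lambda .$$
*For each fixed $s\in[0,2]$ and all $x\ge1$,*
$$\mathbb P\Big(z_s\in\mathcal K,\ \ |f(z_s)|>C\big(\varepsilon\sqrt x+b_s\big)\Big)\le4e^{-x},\qquad b_s:=|1-s^2|\,d/\lambda .$$

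### A.2 Proof of Proposition 1

We use the following form of Fano's inequality [16, Theorem 2.5]. Suppose that $X_0,\dots,X_J$, with $J\ge2$, are pairwise $2a$-separated and that $\mathrm{KL}(\mathbb P_{X_j},\mathbb P_{X_0})\le\frac1{10}\log J$. Then every estimator has error at least $a$, with probability at least an absolute constant, under some $X_j$.

Take $X_0=X^*$. By Assumption 1, the divergence is at most $\|X_j-X^*\|_{\rm F}^2$. The unit sphere of $\mathbb R^p$ has a $\frac12$-separated subset $\mathcal S_p$ of size at least $\max(2,e^{cp})$.

First use the matrices $X^*+\gamma e_j(Qh)^\top$, for $j\le n$ and $h\in\mathcal S_r$, with $\gamma=c\sqrt{r+\log n}$. They are $\gamma/2$-separated in $\|\cdot\|_{2\to\infty}$. Each has rank $r$, with column space spanned by $P+\gamma e_jh^\top\Sigma^{-1}$. An orthonormal basis of this space has row norms at most $2(\|P\|_{2\to\infty}+\gamma/\lambda)$, so these matrices lie in $\mathcal X$.

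Next let $v\in\mathbb R^r$ be the direction of the longest row of $P$, and use $X^*+c\sqrt q\,Pvh^\top$ for $h\in\mathcal S_q$. These matrices have the same column space as $X^*$, lie in $\mathcal X$, and are $\frac c2\sqrt q\|P\|_{2\to\infty}$-separated.

Both families meet the divergence condition for small $c$. Taking the larger of the two separations proves the claim. ∎

### A.3 Proof of Theorem 1

Uniqueness was shown in Section A.1, and convergence follows from Lemma 3.

*Step 1: upper bound.* We treat any fixed $s\in[0,2]$. For unit $M\in T$, the linear term $\langle M,H^{-1}\Pi\mathcal A^\top z_s\rangle=\langle\mathcal AH^{-1}M,z_s\rangle$ has sub-Gaussian norm at most $C$. Combine this with Lemma 4 and a $\frac12$-net of the unit sphere of $\mathbb R^p$. For every real linear map $\mathcal C:T\to\mathbb R^p$ of norm at most one and every $x\ge1$, we obtain
$$\mathbb P\Big(\mathcal E,\ \ \|\mathcal CD_s\|>C\big(\sqrt{p+x}+b_s\big)\Big)\le Ce^{-x}.\tag{A.4}$$

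Let $P_j$ be the $j$th row of $P$. Since $D=PP^\top D+P_\perp DQQ^\top$ on $T_{\mathbb C}$,
$$e_j^\top E(D)=P_jP^\top D+(e_j^\top P_\perp DQ)\big\{Q^\top+(\Sigma+P^\top DQ)^{-1}P^\top DQ_\perp\big\}.\tag{A.5}$$
The matrix in braces has norm at most $2$. Apply (A.4), with $x+\log n$ in place of $x$, to the maps $D\mapsto P_jP^\top D/\|P_j\|$ for $P_j\ne0$, where $p=q$, and to the maps $D\mapsto e_j^\top P_\perp DQ$, where $p=r$. A union bound gives, with probability at least $1-Ce^{-x}$,
$$\|\widehat X_s-X^*\|_{2\to\infty}\le C\big(\Delta_\star+\sqrt x+b_s\big).\tag{A.6}$$
Setting $s=0$ proves (3).

*Step 2: RIP for Example 1.* If $\operatorname{rank}X\le2$, then $\operatorname{rank}\Pi^\perp X\le2$ and $|\operatorname{tr}\Pi^\perp X|\le\sqrt2\|X\|_{\rm F}$. The map $S$ is self-adjoint with $\|S-I\|\le2\theta$, so the first block of (2) is within $5\theta\|X\|_{\rm F}$ of $\Pi X$. Hence $\big|\|\mathcal AX\|-\|X\|_{\rm F}\big|\le6\theta\|X\|_{\rm F}$, and the RIP constant is at most $12\theta+36\theta^2\le\delta$. Also $\log m\le d$ for large $n$. Below we use the lemmas with RIP constant $1/2$ and $K=2$, so all constants are absolute.

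*Step 3: expansion of the minimizer.* Split the noise according to (2) as $(\xi',\xi'')$, with $\xi'\in T$. By Lemma 2, applied also to $\mathcal B$, with probability at least $1-Ce^{-cn}$ the event $\mathcal E$ holds, $\|\xi'\|_{\rm F}\le2\sqrt n$, and $\|\mathcal B^\top\xi''\|\le C\sqrt n$. Put
$$D=D_0,\qquad\Gamma=S^{-1}\xi',\qquad Y=D+\theta\operatorname{tr}(N(D))M-\Gamma .$$
The loss is $\frac12\|SY\|_{\rm F}^2+\frac12\|\mathcal BN(D)-\xi''\|^2$. Stationarity says that, for all $h\in T$,
$$\big\langle S^2Y,\ h+\theta\operatorname{tr}(N'(D)h)M\big\rangle=\big\langle\xi''-\mathcal BN(D),\ \mathcal BN'(D)h\big\rangle.$$
By (A.2), $\|N(D)\|_{\rm F}\le C\varepsilon\sqrt n$ and $\|N'(D)\|\le C\varepsilon$. Taking $h=Y$ gives $\|Y\|_{\rm F}\le C\varepsilon\sqrt n$, and hence $\|D-\Gamma\|_{\rm F}\le C\varepsilon\sqrt n$.

Now take $h=S^{-2}M$, and use (A.2) to replace $D$ by $\Gamma$ inside $N$ and $N'$. This yields
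$$\langle M,D\rangle=\langle M,\Gamma\rangle-\theta\operatorname{tr}N(\Gamma)+\big\langle\xi'',\mathcal BN'(\Gamma)S^{-2}M\big\rangle+O(\varepsilon n/\lambda).\tag{A.7}$$

*Step 4: size of the bias.* The vectors $a=P_\perp\xi'u$ and $b=P_\perp(\xi')^\top u$ are independent standard Gaussians in $u^\perp$. Therefore, with probability at least $1-Ce^{-c\theta^2n}$,
$$\operatorname{tr}N(\Gamma)=\frac{\theta(\|a\|^2+\|b\|^2)+(1+\theta^2)\langle a,b\rangle}{\lambda+u^\top\Gamma u}\ge\frac{\theta n}{2\lambda}.$$
Given $\xi'$, the third term of (A.7) is centered Gaussian with standard deviation at most $C\varepsilon$. It exceeds $\theta^2n/(8\lambda)$ with probability at most $e^{-c\theta^4n}$. The last term is at most $\theta^2n/(8\lambda)$ when $\varepsilon\le c\delta^2$. Finally, $\langle M,\Gamma\rangle$ is centered Gaussian with variance at most $4$, so it exceeds $3\sqrt x$ with probability at most $e^{-x}$. Outside these events,
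$$e_1^\top(\widehat X_0-X^*)u=\langle M,D\rangle\le3\sqrt x-\frac{\theta^2n}{4\lambda},$$
which proves (4). ∎

### A.4 Proof of Theorem 2

Existence and uniqueness were shown in Section A.1, and (7) is Lemma 3. Since $b_1=0$, the row-wise bound is (A.6).

For the entrywise bound, $\|\Pi(e_je_l^\top)\|_{\rm F}\le\mu$ and
$$|E(D)_{jl}|\le|\langle\Pi(e_je_l^\top),D\rangle|+\frac2\lambda\,\|e_j^\top P_\perp DQ\|\,\|P^\top DQ_\perp e_l\|.\tag{A.8}$$
Apply (A.4), with $L$ in place of $x$, to the at most $3nq$ linear maps appearing here. This gives
$$\|\widehat X_1-X^*\|_{\max}\le C\mu\sqrt L+C(r+L)/\lambda .$$
Since $\mu\ge\sqrt{r/n}\ge r/\sqrt d$, we have $(r+L)/\lambda\le2\varepsilon\mu L$. ∎

### A.5 Proof of Theorem 3

Work on $\mathcal E$. For $s\in[0,2]$,
$$\operatorname{RSS}(s)=\|\xi\|^2-s^2\|\omega\|^2+2\lambda\operatorname{Re}f_\Phi(z_s).$$
Bernstein's inequality and Lemma 4 give $|\operatorname{RSS}(1)|\le C\sqrt{mx}$ with probability at least $1-Ce^{-x}$.

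Stationarity gives $\Phi'(W)B=-\langle B,E(D(W))\rangle$. By (A.2) and (A.3), $E(D_s)$ differs from $H^{-1}\Pi\mathcal A^\top z_s$ by a matrix of rank at most $3r$ and Frobenius norm at most $C\varepsilon\sqrt d$. The operator $\mathsf P=\mathcal AH^{-1}\Pi\mathcal A^\top$ is the orthogonal projection onto $\mathcal A(T)$. Consequently, uniformly on $[0,2]$,
$$\operatorname{RSS}'(s)=-2s\chi+O(\varepsilon d),\qquad\chi=\|(I-\mathsf P)\omega\|^2,$$
and so
$$\operatorname{RSS}(s)=\operatorname{RSS}(1)+(1-s)\big\{(1+s)\chi+O(\varepsilon d)\big\}.\tag{A.9}$$

The variable $\chi$ is chi-squared with $m'=m-r(n+q-r)\ge m/2\ge d$ degrees of freedom. Thus $|\chi/m'-1|\le0.01$ with probability at least $1-2e^{-cm}$. For small $c_0$, (A.9) gives $s_0^2\in[0.9,1.1]$. Hence $\frac32s_0\in[1.4,1.6]$ and $\operatorname{RSS}(0)>0>\operatorname{RSS}(\frac32s_0)$. It also gives $|\hat s-1|\le C\sqrt{x/m}$ for every zero.

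By (A.3),
$$\|D_{\hat s}-D_1\|_{\rm F}\le C|\hat s-1|\rho\le C\sqrt x .$$
Each bound on $\|\mathcal CD_1\|$ used in (A.5) and (A.8) therefore holds for $D_{\hat s}$ with a larger constant. This proves (6). Lemma 3 holds simultaneously for all $s\in[0,2]$, which gives (7). ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

We have $\nabla F_W(0)=-\Pi W$ and
$$F_W''(D)[h,h']=\langle\mathcal AE'h,\mathcal AE'h'\rangle+\langle\mathcal AE,\mathcal AN''[h,h']\rangle-\langle W,N''[h,h']\rangle.$$
By (A.1) and (A.2), $\|\Pi B\|_{\rm F}\le\sqrt2|B|_r$ and
$$\|\nabla^2F_W(D)-H\|\le\frac{C(\|D\|_{\rm F}+|W|_r)}\lambda,\qquad\|E'(D)^\top B-\Pi B\|_{\rm F}\le\frac{C\|D\|_{\rm F}|B|_r}{\lambda}.\tag{B.1}$$

Choose $c_1$ small and then $c_2$ smaller. The map $D\mapsto D-H^{-1}\nabla F_W(D)$ is $\frac12$-Lipschitz on the ball of radius $c_1\lambda$, and it moves the origin by at most $C|W|_r\le c_1\lambda/4$. It therefore has a unique fixed point in that ball. This point has norm at most $2C|W|_r$ and is real when $W$ is real.

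The Hessian at the fixed point has a bounded inverse. The holomorphic implicit function theorem gives
$$D'(W)B=(\nabla^2F_W)^{-1}E'(D)^\top B,$$
and (A.3) follows from (B.1). ∎

### B.2 Proof of Lemma 2

The real matrices of rank at most $r$ and unit Frobenius norm have a $\frac14$-net of size at most $36^{r(n+q+1)}$ [3, Lemma 3.1]. Treating real and imaginary parts separately and using (A.1), we get $\|w\|_{\mathcal A}\le4\max_X|\langle w,\mathcal AX\rangle|$, where $X$ ranges over the net. Each of these variables has sub-Gaussian norm at most $C$. Summing over the net gives
$$\mathbb E\exp(c\|w\|_{\mathcal A}^2)\le e^{Cd}.$$
The same bound applies to $(\varsigma_kw_k)_k$ and to $(\varsigma_k)_k$. Jensen's inequality then gives $\mathbb E\exp(c[w]^2)\le e^{Cd}$ and $[(1,\dots,1)]^2\le Cd$. Finally, $\mathbb E\exp(c\|w\|_\infty^2)\le2m\le2e^d$. Markov's inequality completes the proof. ∎

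### B.3 Proof of Lemma 3

For $Z=(U,V)$ and $h=(h_U,h_V)$, put
$$J_Zh=h_UV^\top+Uh_V^\top,\qquad G(Z)=\mathcal A^\top\{\mathcal A(UV^\top-X^*)-z_s\},\qquad g(Z)=(GV,\,G^\top U).$$
The update is $Z^{t+1}=Z^t-\eta g(Z^t)$, and the Jacobian of $g$ is
$$\mathcal H_Zh=J_Z^\top\mathcal A^\top\mathcal AJ_Zh+(Gh_V,\,G^\top h_U).$$
For a small constant $c_3\le c_1$, let
$$\mathcal N=\{Z:\ \|Z-Z^*\|_{\rm F}\le c_3\sqrt\lambda,\ \ \|UV^\top-X^*\|_{\rm F}\le c_3\lambda\}.$$
We always have $\|G\|\le|G|_r\le C\|UV^\top-X^*\|_{\rm F}+\rho$. On $\mathcal N$ this is at most $Cc_3\lambda$, once $c_0$ is small relative to $c_3$.

*Step 1: curvature along the gradient.* Since $Z^*=(U^*,V^*)$ is real, the cross terms cancel when the following two squares are expanded:
$$\|J_{Z^*}h\|_{\rm F}^2+\|U^{*\top}h_U-h_V^\top V^*\|_{\rm F}^2\ge\|h_UV^{*\top}\|_{\rm F}^2+\|U^*h_V^\top\|_{\rm F}^2\ge\lambda\|h\|_{\rm F}^2.$$
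Up to scaling, the second square is the Hessian of the benign regularizer of [7] at $Z^*$.

For $Z\in\mathcal N$ and $g=g(Z)$, we have $U^\top g_U=U^\top GV=g_V^\top V$. With $h=g$, the second square is therefore at most $c_3^2\lambda\|g\|_{\rm F}^2$. Since $J_{Z^*}g\in T_{\mathbb C}$, the quantity $a=\|\mathcal AJ_{Z^*}g\|$ satisfies
$$c\sqrt\lambda\,\|g\|_{\rm F}\le a\le C\sqrt{\kappa\lambda}\,\|g\|_{\rm F},\qquad\|J_Zg\|_{\rm F}\le Ca.\tag{B.2}$$

Let $Z'\in\mathcal N$. For $h=g$ and for its conjugate $h=\bar g$, we have $\|\mathcal A(J_{Z'}-J_{Z^*})h\|\le Cc_3a$. Also $\mathcal AJ_{Z^*}\bar g=\overline{\mathcal AJ_{Z^*}g}$. Hence, for small $c_3$,
$$\operatorname{Re}\langle\bar g,\mathcal H_{Z'}g\rangle\ge(1-Cc_3)a^2\ge\frac{a^2}2,\qquad\|\mathcal H_{Z'}g\|_{\rm F}\le C\sqrt{\kappa\lambda}\,a .$$

*Step 2: one-step contraction.* Write $g_t,a_t$ for the values at $Z^t$. If the segment from $Z^t$ to $Z^{t+1}$ lies in $\mathcal N$, integrating the Jacobian along it gives
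$$\|g_{t+1}\|_{\rm F}^2\le\|g_t\|_{\rm F}^2-\eta a_t^2+C\eta^2\kappa\lambda a_t^2\le\|g_t\|_{\rm F}^2-\tfrac12\eta a_t^2 .$$
By (B.2), this implies
$$\|g_t\|_{\rm F}-\|g_{t+1}\|_{\rm F}\ge c\sqrt\lambda\,\eta a_t,\qquad\|g_{t+1}\|_{\rm F}\le(1-c\eta\lambda)\|g_t\|_{\rm F}.\tag{B.3}$$

*Step 3: localization.* Assumption 3 gives $\|X^0-X^*\|_{\rm F}+\rho\le Cc_0\lambda/\sqrt\kappa$. Thus $Z^0\in\mathcal N$ and
$$\|g_0\|_{\rm F}\le C\sqrt{\kappa\lambda}\,|G(Z^0)|_r\le Cc_0\lambda^{3/2}.$$
Suppose the path lies in $\mathcal N$ up to $Z^t$. Sum (B.3) over the earlier steps and use (B.2) for the current one. This gives
$$\sum_{j\le t}\eta a_j\le Cc_0\lambda,\qquad\sum_{j\le t}\eta\|g_j\|_{\rm F}\le Cc_0\sqrt\lambda .$$
Along the $j$th segment, $Z$ moves by at most $\eta\|g_j\|_{\rm F}$. The product $UV^\top$ moves by at most $\eta\|J_{Z^j}g_j\|_{\rm F}+\eta^2\|g_j\|_{\rm F}^2\le C\eta a_j$. The next segment therefore lies in $\mathcal N$ as well, which closes the induction.

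It follows that $Z^t$ converges to some $Z^\infty\in\mathcal N$ with $g(Z^\infty)=0$, and
$$\|X^t-X^\infty\|_{\rm F}\le C\sum_{j\ge t}\eta a_j\le\frac{C\|g_t\|_{\rm F}}{\sqrt\lambda}\le\lambda(1-c\eta\lambda)^t.$$
The matrix $X^\infty$ has rank $r$, and its tangent space is the range of $J_{Z^\infty}$. It is thus a stationary point within $c_1\lambda$ of $X^*$, so $X^\infty=\widehat X_s$. ∎

### B.4 Proof of Lemma 4

Both functions vanish at zero. By (A.3) and the identity $\Phi'(W)B=-\langle B,E(D(W))\rangle$, both satisfy $|f'(z)h|\le C\|z\|_{\mathcal A}\|h\|_{\mathcal A}/\lambda$. Therefore
$$\|\nabla f\|\le C\varepsilon,\qquad|f|\le Cd/\lambda=C\varepsilon\sqrt d\qquad\text{on }4\mathcal K.\tag{B.4}$$
This proves the lemma for $x>d$, so assume $x\le d$.

*Step 1: leverages.* Let $\tau_k(W)=\|E'(D(W))^\top A_k\|_{\rm F}$. By (A.3), $\tau_k\le C$, and for every $w$,
$$\sum_k|w_k|^2\tau_k(W)^2=\mathbb E_\varsigma\Big\|E'(D(W))^\top\sum_k\varsigma_kw_kA_k\Big\|_{\rm F}^2\le C[w]^2.$$
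The same display (A.3) gives $\|D'(W)A_k\|_{\rm F}\le C\tau_k(W)$. This has two consequences. First,
$$|\Phi''(W)[A_k,A_k]|=|\langle E'^\top A_k,D'(W)A_k\rangle|\le C\tau_k(W)^2.$$
Second, by (A.2), the derivative of $E'(D(W))^\top A_k$ in the direction $A_k$ has norm at most $C\tau_k(W)/\lambda$. Grönwall's inequality then gives $\tau_k(W+\zeta A_k)\le C\tau_k(W)$ for $|W|_r\le2R$ and $|\zeta|\le R$.

Since $\langle M,N(D)\rangle=0$, Cauchy's formula gives
$$\langle M,D(W)\rangle=-\Phi'(W)M=-\frac1{2\pi\mathrm i}\oint_{|v|=R}\Phi(W+vM)\,\frac{dv}{v^2}.$$
For $z\in\mathcal K$, define $\ell_k=\ell_k(z)$ as follows. For $f_\Phi$, it is $C\tau_k(\mathcal A^\top z)^2$. For $f_M$, it is the average of $C\tau_k(\mathcal A^\top z+vM)^2$ over $|v|=R$. Differentiating under the integral and using Lemma 2, we obtain in both cases
$$\sup_{|\zeta|\le R}|\partial_k^2f(z+\zeta e_k)|\le\frac{\ell_k}\lambda,\qquad\ell_k\le C,\qquad\sum_k(1+|z_k|^2)\,\ell_k\le Cd.\tag{B.5}$$

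*Step 2: expansion in one coordinate.* Let $\tilde f$ equal $f$ on $4\mathcal K$ and zero elsewhere. Write $z^{k\to\zeta}$ for $z$ with its $k$th coordinate replaced by $\zeta$. If $z\in\mathcal K$ and $|\zeta|\le\rho$, then $z^{k\to\zeta}\in4\mathcal K$. By (B.5) and Cauchy's estimate, $|\partial_k^3f(z^{k\to\zeta})|\le C\ell_k/\lambda^2$ there.

Let $a_k=\partial_kf(z^{k\to0})$ and $a_k'=\frac12\partial_k^2f(z^{k\to0})$. For $z\in\mathcal K$ and all $\zeta\in\mathbb C$,
$$\tilde f(z^{k\to\zeta})-\tilde f(z^{k\to0})=a_k\zeta+a_k'\zeta^2+\operatorname{rem}_k(\zeta),\tag{B.6}$$
where
$$|\operatorname{rem}_k(\zeta)|\le\frac{C\ell_k|\zeta|^3}{\lambda^2}\mathbf 1\{|\zeta|\le\rho\}+\frac{C|\zeta|^2}{\lambda}\mathbf 1\{|\zeta|>\rho\}.$$
The first case is Taylor's theorem. The second follows by bounding each term separately, using (B.4), (B.5) and $\rho\ge\sqrt d$. Moreover, $|a_k|\le|\partial_kf(z)|+|z_k|\ell_k/\lambda$, so
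$$\sum_k|a_k|^2\le C\varepsilon^2,\qquad|a_k'|\le\frac{\ell_k}\lambda,\qquad\sum_k\frac{\ell_k^2}{\lambda^2}\le C\varepsilon^2.\tag{B.7}$$

*Step 3: the mean.* Obtain $w(\alpha)$ from $z_s$ by keeping each coordinate independently with probability $\alpha$ and setting it to zero otherwise. Lemma 2 applies to $w(\alpha)$. With $z'$ an independent copy of $z_s$,
$$\frac{d}{d\alpha}\mathbb E\tilde f(w(\alpha))=\mathbb E\sum_k\big\{\tilde f(w(\alpha)^{k\to z_k'})-\tilde f(w(\alpha)^{k\to0})\big\}.$$
All terms share the base point $w(\alpha)$, which lets us sum their leverages.

On $\{w(\alpha)\in\mathcal K\}$, integrate (B.6) over $z'$. We have $\mathbb Ez_k'=0$, $\mathbb E(z'_k)^2=1-s^2$, and $\mathbb P(|z_k'|>\rho)\le e^{-4d}$. By (B.5) and Cauchy–Schwarz, the resulting sum has modulus at most
$$C\big(b_s+d/\lambda^2+me^{-2d}/\lambda\big).$$
The complementary event contributes at most $Cme^{-4d}d/\lambda$. Since $m\le e^d$ and $\tilde f(0)=0$, integration over $\alpha\in[0,1]$ gives
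$$|\mathbb E\tilde f(z_s)|\le C(b_s+\varepsilon).\tag{B.8}$$

*Step 4: fluctuations.* We use the entropy method in the manner of [13]. Let $\psi$ be one of $\pm\operatorname{Re}\tilde f(z_s)$ and $\pm\operatorname{Im}\tilde f(z_s)$. Let $0<\gamma\le c\lambda$, with $c$ small enough that $\gamma|\psi|\le d$.

For a bounded random variable $Y$, write $\operatorname{Ent}(e^Y)=\mathbb E[Ye^Y]-\mathbb Ee^Y\log\mathbb Ee^Y$. Two applications of Jensen's inequality give
$$\frac{\operatorname{Ent}(e^Y)}{\mathbb Ee^Y}\le\log\frac{\mathbb Ee^{2Y}}{(\mathbb Ee^Y)^2}\le\log\mathbb Ee^{2(Y-\mathbb EY)}.$$
For independent coordinates, entropy is at most the sum of the expected one-coordinate entropies [1, Theorem 4.10]. With $\mathbb E_k$ denoting integration over the $k$th coordinate, it follows that
$$\operatorname{Ent}(e^{\gamma\psi})\le\mathbb E\Big[e^{\gamma\psi}\sum_k\beta_k\Big],\qquad\beta_k=\log\mathbb E_ke^{2\gamma(\psi-\mathbb E_k\psi)}.$$

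Suppose $z_s\in\mathcal K$. As a function of a resampled $k$th coordinate $\zeta$, (B.6) writes $2\gamma\psi$ as a constant plus $Y_1+Y_2$. Here $Y_1$ is centered with sub-Gaussian norm at most $C\gamma|a_k|$, and
$$|Y_2|\le C(\gamma/\lambda)\big(\ell_k+\mathbf 1\{|\zeta|>\rho\}\big)|\zeta|^2.$$
Use Cauchy–Schwarz to separate $Y_1$ from $Y_2$, and apply $\log\mathbb Ee^{Y-\mathbb EY}\le\mathbb E[Y^2e^{|Y|}]$ to $2Y_2$. Since $\gamma/\lambda$ is small,
$$\beta_k\le C\gamma^2\big(|a_k|^2+\ell_k^2/\lambda^2+e^{-2d}/\lambda^2\big).$$
By (B.7), $\sum_k\beta_k\le C\gamma^2\varepsilon^2$ on $\mathcal K$.

Outside $\mathcal K$, Hoeffding's lemma and (B.4) give $\beta_k\le C\gamma^2\varepsilon^2d$. This event contributes at most
$$Cm\gamma^2\varepsilon^2d\,e^{d}e^{-4d}\le C\gamma^2\varepsilon^2e^{-d}\le C\gamma^2\varepsilon^2\,\mathbb Ee^{\gamma\psi}.$$
Altogether,
$$\frac{d}{d\gamma}\Big(\frac1\gamma\log\mathbb Ee^{\gamma\psi}\Big)=\frac{\operatorname{Ent}(e^{\gamma\psi})}{\gamma^2\,\mathbb Ee^{\gamma\psi}}\le C\varepsilon^2 .$$
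Integrating gives $\log\mathbb Ee^{\gamma(\psi-\mathbb E\psi)}\le C\gamma^2\varepsilon^2$ for $\gamma\le c\lambda$. The choice $\gamma=c\sqrt x/\varepsilon$ is admissible because $x\le d$, and Markov's inequality gives
$$\mathbb P\big(\psi-\mathbb E\psi>C\varepsilon\sqrt x\big)\le e^{-x}.$$
Combining the four choices of $\psi$ with (B.8), and recalling that $\tilde f=f$ on $\mathcal K$, proves the lemma. ∎
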